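\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assump}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title[Undetectable collusion in PoS]{Undetectable Collusion and Takeover in\\ Proof-of-Stake Fee Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Miners in a proof-of-stake (PoS) protocol are long-lived and hold collateral, so one may hope to deter their collusion with users by auditing their blocks over time. We show that this fails in the following single-proposer model. A block holds $k$ bids. Users arrive as a Poisson process, have values with a density bounded above and below on $[0,1]$, and live for one block. The miner observes their types, and only actual payments enter utilities.

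For every ex-post individually rational fee mechanism without user subsidies, and every Bayes--Nash equilibrium with positive throughput, the miner can profit by contracting with at most one user per block while leaving the law of the ledger exactly unchanged. If the protocol stays live and pays miners equally per block in the long run, restaking this profit drives any positive initial share to one.

At load $\rho<1$ we find the least possible undetectable profit up to factors polynomial in $k$. With $I(\rho)=\rho-1-\log\rho$, it is $e^{-kI(\rho)}$ for dominant-strategy mechanisms or for two or more colluding users, and a posted price attains this. It is $e^{-2kI(\rho)}$ for Bayes--Nash mechanisms and one colluding user. Under transient demand shocks of order $k$ and smooth value densities, the profit with $2\le c\le k$ colluding users is at least of order $c^3/k^2$.
\end{abstract}

\maketitle

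\textit{Key words}: Blockchain, proof of stake, transaction fee mechanism, side contract, undetectable deviation, Erlang loss formula, martingale.

\section{Introduction}

A blockchain sells a limited amount of space in each block, and the seller is not trusted. The sale involves two parties, who act on different time scales.
\begin{itemize}[itemsep=3pt]
\item The users bid to have their transactions confirmed, and then leave.
\item The miners assemble the blocks, and stay. Under proof of stake (PoS), a miner is chosen with probability proportional to his stake. His earnings can be added to that stake, and the protocol can take it away.
\end{itemize}
The rules of the sale form a \emph{transaction fee mechanism} (TFM). Since the work of Roughgarden \cite{Rou} and Chung and Shi \cite{CS}, a TFM is judged by three requirements.
\begin{itemize}[itemsep=3pt]
\item \emph{User incentive compatibility} (UIC): honest bidding is a dominant strategy.
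\item \emph{Miner incentive compatibility} (MIC): the miner gains nothing by censoring or faking bids.
\item \emph{Side contract proofness} ($c$-SCP): the miner and up to $c$ users gain nothing by deviating together.
\end{itemize}

With finite blocks, no nontrivial TFM satisfies UIC and $1$-SCP \cite{CS}. Related barriers are known for approximate incentives and for cryptographic implementations \cite{SCW}, and for a weaker notion of collusion \cite{CRS}. If UIC is relaxed to Bayes--Nash incentives there are positive results \cite{CSZZ,GY}, although MIC and $1$-SCP together still rule out positive expected miner revenue \cite{CSZZ}. These results all concern a single block.

Tang and Yao \cite{TY} brought the miner's time scale into the problem. They showed that his long-run utility is discontinuous: any lasting advantage per block compounds until he mines almost every block. They then obtained the three properties using a tick size and the $\gamma$-penalty of \cite{CS}, an assumed cost of unconfirmed overbids.

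Their model suggests a way to do without the penalty. An advantage has to last in order to compound, and a lasting deviation ought to show in the ledger. The protocol could compare a miner's record with that of an honest miner, and fine him from his stake. Linking many decisions in this way removes incentive constraints in other settings \cite{JS}. It also stops a miner who simply raises the price in every second-price auction. The one-block theorems do not exclude such a protocol, since they do not say that the profitable deviation can be hidden.

The objective of this paper is to show that it can be hidden, and to measure what it earns. Call a strategy \emph{undetectable} if its block has exactly the honest law, and call the largest expected side income of such strategies the \emph{collusion rent}. We assume that users live for one block, pay between zero and their value when confirmed, and bear no $\gamma$-penalty. We also assume that the miner knows the demand law and sees the users' types. The auction format is arbitrary. The first three results below are for Poisson demand with a value density bounded above and below on $[0,1]$.
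\begin{itemize}[itemsep=3pt]
\item In every Bayes--Nash equilibrium with positive throughput, the rent is positive with a single colluding user. The lower bound is uniform over mechanisms with a given throughput (Theorem \ref{thm:rent}).
\item No rule for prices, rewards or slashing, however it depends on the ledger, separates this miner from an honest one who makes the same deposits. If the chain stays live and pays miners equally per block in the long run, his share of the stake tends to one (Theorem \ref{thm:takeover}).
\item For throughput $\rho k$ with $\rho<1$, and demand at most polynomial in the block size $k$, we find the exact exponential rate of the least rent. A posted price attains it for UIC mechanisms, and whenever $c\ge2$. For $c=1$, passing from UIC to Bayes--Nash incentives doubles the exponent (Theorem \ref{thm:sharp}).
\item Suppose instead that the number of users has transient shocks of order $k$, and that values have a smooth positive density. At throughput $\rho k$ the rent is then at least of order $c^3/k^2$ for $2\le c\le k$. For $c$ of order $k$, this is a constant fraction of the value of a block (Theorem \ref{thm:shock}).
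\end{itemize}

The closest precedent is the undetectable selfish mining of Bahrani and Weinberg \cite{BW}, an attack on longest-chain consensus by a miner with a large share. Xu et al.\ \cite{Xu} study bidder collusion that preserves each bidder's marginal law; we must preserve the joint law, in every mechanism. The role of undetectable deviations is well known in economics \cite{AL,LL,Rah}, as is the use of cycles of misreports \cite{Roc}. Moving a bid in small steps is the device behind the zero-revenue theorem of \cite{CS}, and the link between collusion and posted prices goes back to \cite{GH}. What we add is a way to fit profitable cycles under the demand law, and an inequality showing that finite capacity forces them to exist.

The paper proceeds as follows. Section \ref{sc2} sets up the model and passes from one block to the long run. Section \ref{sc3} constructs the side contracts. Sections \ref{sc4} and \ref{sc5} treat Poisson demand and demand shocks. Section \ref{sc6} concludes.

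\section{Protocol with memory, strategy and utility}\label{sc2}

A user has a \emph{type} $y=(v,z)\in[0,1]^2$. Here $v$ is her value and $z$ is an independent uniform label. The \emph{mempool} $X$ consists of a random number $n=|X|$ of i.i.d.\ types, with $\E n<\infty$. We write $X+y$ and $X-y$ for adding and removing a user.

Each user sends a message or abstains, according to her type. Messages are arbitrary; for example, they may be bids on a grid of ticks. The honest miner includes at most $k$ messages in the block. The blockchain sees only the block, and decides, possibly at random, which messages are confirmed and what they pay. Any randomization by the users or the honest miner can be read off the labels, so we take the honest block to be a function of $X$. All spaces are standard Borel and all maps are measurable.

Unconfirmed users pay nothing. Under honest play, a confirmed user pays between $0$ and her value. Let $x(y|X)$ and $p(y|X)$ be the confirmation probability and expected payment of type $y$ under honest play, when the other users are $X$. Her utility is
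\[
u(y|X):=v\,x(y|X)-p(y|X)\in[0,x(y|X)].
\]
Since only included users can be confirmed,
\begin{equation}\label{eq:cap}
\text{in every mempool, at most $k$ users have } u>0.
\end{equation}
Consider the inequality
\begin{equation}\label{eq:IC}
u((v,z)|X)\ge v\,x((v',z)|X)-p((v',z)|X).
\end{equation}
By a \emph{mechanism} we mean rules and user strategies for which \eqref{eq:IC} holds, for all $v,v',z$, in expectation over the other users. This is so in any Bayes--Nash equilibrium. (A user faces $j-1$ others with probability $j\PP(n=j)/\E n$. For Poisson demand, the others have the law of the mempool.) We call the mechanism UIC if \eqref{eq:IC} holds for every $X$. Its \emph{throughput} is the expected number of confirmed users.

\subsection{Strategic behaviors and collusion rent}

The miner has the usual powers of a miner--user coalition. He observes $X$ and chooses at most $c$ users, the \emph{signers}. He tells each signer what to send, adds fake messages, and builds any valid block. The other users act as before. A side payment leaves each signer with exactly her honest utility. The miner's \emph{side income} is therefore
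\[
\sum_{\text{signers}}(\text{utility in the new block}-\text{honest utility})-\text{fees of the fake messages}.
\]
Except when we speak of realized income, we average over the blockchain's coins.

\begin{definition}[Collusion rent]
A strategy is \emph{undetectable} if its block has the same law as the honest block. The \emph{collusion rent} $g_c$ is the supremum of the expected side income over undetectable strategies with at most $c$ signers.
\end{definition}

The miner's reward from the protocol does not appear, because an undetectable strategy does not change its law. In particular, MIC and $c$-SCP for any integrable reward imply $g_c=0$. Also, $0\le g_1\le g_2\le\cdots$.

\subsection{Miner's long-run utility}

As in \cite{TY}, we follow one miner, with stake $M_t$, and group the others into one honest party with stake $M'_t$. Let $N_t=M_t+M'_t$ and $\pi_0=M_0/N_0\in(0,1)$. In round $t$ of a \emph{protocol with memory}:
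\begin{itemize}[itemsep=3pt]
\item The miner is the leader with probability $M_{t-1}/N_{t-1}$, given the past.
\item A demand law, and a mechanism for that law, are determined.
\item A fresh mempool is drawn from the demand law, and the leader builds a block.
\item The blockchain processes the block, and then rewards or fines either party. Stakes remain nonnegative and $N_t>0$.
\end{itemize}
The \emph{history} records the leaders, demand laws, mechanisms, blocks, confirmations, payments and stakes. It does not record the mempools or the side payments. The demand law, the mechanism, the rewards and the fines are arbitrary randomized functions of the history. This allows moving base fees, reputations and statistical audits.

A miner with \emph{deposit} $d\ge0$ adds $d$ coins to his stake after each block he leads. Let $\ell_t$ and $\ell'_t$ count the blocks led by the two parties up to time $t$. For $G>0$, call a history \emph{fair at rate $G$} if both stakes stay positive, both counts tend to infinity, and each party's cumulative net reward divided by its count tends to $G$. In the model of \cite{TY}, each honest block earns a constant $G$. There $N_t=O(t)$, so the history is almost surely fair by the conditional Borel--Cantelli lemma.

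\begin{theorem}\label{thm:long}
Suppose that, whenever he leads, the miner plays an undetectable strategy determined by the history, with uniformly bounded realized side income. Let his deposit be $d$.
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item The history has the same law as with an honest miner whose deposit is $d$.
\item Almost surely on $\{\ell_t\to\infty\}$, his total realized side income differs from the sum of its conditional expectations by $o(\ell_t)$.
\item If $d>0$, then almost surely on the event that the history is fair at rate $G$,
\begin{equation}\label{eq:take}
\frac{M_t}{t}\to G+d,\qquad 1-\frac{M_t}{N_t}=t^{-\frac{d}{G+d}+o(1)}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Given the history, each block has its honest law, and all other entries are drawn from the same kernels as under honest play. This gives (i) by induction. Part (ii) is the strong law for bounded martingale differences.

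For (iii), let $A_t$ indicate that the miner leads round $t$. While both stakes are positive,
\[
\xi_t:=\frac{A_t}{M_{t-1}}-\frac{1-A_t}{M'_{t-1}}
\]
has conditional mean zero. Stop the sum of the $\xi_t$ when a stake falls below $1/j$ or $\sum\xi_t^2$ exceeds $j$. The stopped martingale has second moment at most $j+j^2$, so it converges.

On a fair history, $M_t\sim(G+d)\ell_t$ and $M'_t\sim G\ell'_t$. Hence the stakes are bounded away from zero and $\sum\xi_t^2<\infty$, so no stopping occurs for large $j$. Thus $\sum\xi_t$ converges almost surely on this event. On the other hand,
\[
\sum_{s\le t}\frac{A_s}{M_{s-1}}\sim\frac{\log\ell_t}{G+d},\qquad
\sum_{s\le t}\frac{1-A_s}{M'_{s-1}}\sim\frac{\log\ell'_t}{G}.
\]
So $\log\ell'_t/\log\ell_t\to G/(G+d)<1$. Since $\ell_t+\ell'_t=t$, we get $\ell_t\sim t$, and \eqref{eq:take} follows.
\end{proof}

Part (iii) is the discontinuity of \cite[Theorem 2.2]{TY}, here with history-dependent rewards. For constant rewards it is a known property of urns; see \cite{Jan,BGR}. If the history is almost surely fair, Fatou's lemma shows that the long-run utility $\liminf\E M_t/t$ is at least $G+d$. The honest value in \cite{TY} is $\pi_0G$. The question is whether the deposit can be earned without being noticed.

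\section{Undetectable side contracts}\label{sc3}

Our strategies replace the true mempool by a pretended one with the same law.

\begin{definition}[Move]
A \emph{move} from $X$ to $Y$ is a list of instructions that turns $X$ into $Y$. Users may be censored. Each signer keeps her type, acts as another type, or abstains. Fake users may be added. The miner then builds the honest block of $Y$.
\end{definition}

\begin{lemma}\label{lem:flow}
Let $\mathsf M$ be a measure on moves with at most $c$ signers. Suppose that its source and target marginals are equal, and are at most the law $P$ of the mempool. Then an undetectable strategy with at most $c$ signers has expected side income $\int(\text{side income})\,d\mathsf M$.
\end{lemma}

\begin{proof}
Let $P'\le P$ be the common marginal. On seeing $X$, with probability $(dP'/dP)(X)$ draw a move from $\mathsf M$ conditioned on the source $X$. Otherwise act honestly. The pretended mempool has law $(P-P')+P'=P$.
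\end{proof}

A mixture of closed cycles of moves has equal marginals, so we look for profitable cycles. Fix $\delta>0$ with $1/\delta$ an integer. For $y=(v,z)$, let $y_l=(v-l\delta,z)$ for $0\le l\le L:=\lfloor v/\delta\rfloor$. Define
\begin{align}
w(y|X)&:=\delta\sum_{l=1}^{L}x(y_l|X)\in[0,1],\label{eq:w}\\
D(y|X)&:=\max_{i\in X}\big(u(i|X-i)-u(i|X-i+y)\big)^+,\label{eq:D}
\end{align}
with $D=0$ if $X$ is empty. Thus $D$ is the most that any one user would pay to have $y$ removed.

\begin{proposition}\label{prop:cycle}
For every $y$ and $X$ there are:
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item a cycle with at most one signer per move and total side income at least $D+u-w-\delta$;
\item a cycle with at most two signers per move, no censorship, and total side income at least $D-\delta$.
\end{enumerate}
Here $D,u,w$ are evaluated at $(y|X)$. Each cycle has one move with source $X$, at most two with source $X+y_l$ for each $l$, and no others.
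\end{proposition}

\begin{proof}
Write $x_l,p_l,u_l$ for the values at $(y_l|X)$. Both cycles contain the ascent
\[
X\to X+y_L\to X+y_{L-1}\to\cdots\to X+y_0.
\]
Its first move adds a fake user $y_L$. Since the value in $y_L$ is below $\delta$, this earns $-p_L\ge u_L-\delta x_L$. In each later move, a signer of type $y_{l+1}$ acts as $y_l$, which earns $u_l-\delta x_l-u_{l+1}$. The ascent therefore earns at least $u_0-\delta\sum_{l=0}^Lx_l\ge u-w-\delta$.

If $D>0$, let $i$ attain the maximum in \eqref{eq:D}. If $D=0$, omit $i$ from what follows.

For (i), return from $X+y_0$ to $X$ by censoring $y_0$. The only signer is $i$, who keeps her type. This move earns $D$.

For (ii), return along $X+y_0\to\cdots\to X+y_L\to X$. The signer $y_l$ acts as $y_{l+1}$, which earns $u_{l+1}+\delta x_{l+1}-u_l$. Finally $y_L$ abstains, which earns $-u_L$. These terms add up to $w-u$. User $i$ also signs in each of these moves, and her payments telescope to $D$.
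\end{proof}

The moves of a cycle are played in different blocks, with different users. In one block the miner sells the removal of a competitor. In many others he pays a user to bid slightly higher, and these small increases restore the law of the bids.

Note that \eqref{eq:IC} reads $u_l\ge u_{l+1}+\delta x_{l+1}$. Summing over $l$ gives
\begin{equation}\label{eq:uw}
\E\,u(y|X)\ge\E\,w(y|X)\ \text{ for every mechanism},\qquad u\ge w\ \text{ under UIC}.
\end{equation}
So the restoration costs at most $\delta$ on average. It remains to show that no mechanism can make $D$ negligible.

\section{Undetectable side contracts with Poisson demand}\label{sc4}

\begin{assump}\label{as:P}
The mempool is a Poisson process on $[0,1]^2$ with intensity $\nu(dy)=h(v)\,dv\,dz$, where $1\le h\le H$.
\end{assump}

Recall the Erlang loss probability
\[
B_k(m):=\frac{m^k/k!}{\sum_{j=0}^km^j/j!},
\]
which increases in $m$ and decreases in $k$.

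\begin{theorem}[Positive rent]\label{thm:rent}
There is an absolute constant $C$ with the following property. Let Assumption \ref{as:P} hold, let a mechanism have throughput at least $m>0$, and set $Q=2kH/m$. Then
\[
g_1\ge Q^{-C}B_k(m)^2,\qquad g_2\ge Q^{-C}B_k(m).
\]
If the mechanism is UIC, then $g_1\ge Q^{-C}B_k(m)$.
\end{theorem}

Call a history \emph{live at level $m$} if the miner leads infinitely many blocks, and the average throughput of the mechanisms used in them has lower limit at least $m$.

\begin{theorem}[Takeover]\label{thm:takeover}
For all $k,H$ and $m>0$ there is $d_*>0$ with the following property. In any protocol with memory whose demand laws satisfy Assumption \ref{as:P}, and for any $\pi_0\in(0,1)$, the miner has a strategy with at most one signer per block such that:
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item for every deposit $d\ge0$, the history has the same law as with an honest miner whose deposit is $d$;
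\item almost surely on histories that are live at level $m$, his side income per block led has lower limit at least $2d_*$;
\item with $d=d_*$, the takeover \eqref{eq:take} holds almost surely on histories that are fair at rate $G$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Least rent]\label{thm:sharp}
Fix $\rho\in(0,1)$ and let $I(\rho)=\rho-1-\log\rho$. Let $k\to\infty$ under Assumption \ref{as:P}, with $\E n\ge k$ and $H\le k^{O(1)}$. Among mechanisms with throughput at least $\rho k$,
\[
\log\inf g_c=O(\log k)-\begin{cases}
kI(\rho)&\text{for UIC mechanisms and any } c\ge1,\\
kI(\rho)&\text{for all mechanisms and any } c\ge2,\\
2kI(\rho)&\text{for all mechanisms and } c=1.
\end{cases}
\]
\end{theorem}

We comment on these statements before proving them. First, by Theorem \ref{thm:takeover}(i), the history is live and fair with the same probability as for an honest depositor. On that event the side income less the deposits tends to infinity, so the takeover needs only a finite (random) amount of working capital. A protocol that prevents it must treat an honest depositor in the same way.

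Second, Theorem \ref{thm:rent} has a consequence for a single block. Under Assumption \ref{as:P}, Bayes--Nash incentives, MIC and $1$-SCP with an integrable reward force the throughput to be zero. Compare the zero-revenue theorem of \cite{CSZZ}.

Third, the upper bounds in Theorem \ref{thm:sharp} use no memory. With a reward that depends on the current block alone, they bound the expected gain of every strategy, detectable or not. So audits do not improve the exponent.

\medskip

The proofs rest on three lemmas. For a function $F(y|X)$ and an integer $N\ge1$, write
\[
\av F:=\int\E F(y|X)\,\nu(dy),\qquad \av F_N:=\av{F\,\one\{n<N\}},\qquad \varepsilon_N:=H\,\PP(n\ge N).
\]
We use two facts about Poisson processes. The Mecke equation \cite[Theorem 4.1]{LP} says that $\av F=\E\sum_{y\in X}F(y|X-y)$ for $F\ge0$. In particular, the throughput is $\av x$. Next, let $\nabla_yF(X)=F(X+y)-F(X)$. For bounded $F_1,F_2$, the covariance identity \cite[Theorem 20.2]{LP} says that
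\[
\operatorname{Cov}(F_1(X),F_2(X))=\int_0^1\!\!\int\E\big[\nabla_yF_1(X)\,\nabla_yF_2(X^t)\big]\,\nu(dy)\,dt.
\]
Here $X^t$ keeps each point of $X$ with probability $t$ and adds an independent Poisson process of intensity $(1-t)\nu$. Since $X^t$ has the law of $X$,
\begin{equation}\label{eq:cov}
\operatorname{Cov}(F_1,F_2)\ge-\|\nabla F_2\|_\infty\av{(\nabla F_1)^-}-\|\nabla F_1\|_\infty\av{(\nabla F_2)^-}.
\end{equation}

\begin{lemma}[Rent from cycles]\label{lem:cyc}
Under Assumption \ref{as:P},
\[
\av{(D+u-w-\delta)^+}_N\le\frac{3NH}{\delta}\,g_1,\qquad \av{(D-\delta)^+}_N\le\frac{3NH}{\delta}\,g_2.
\]
\end{lemma}

\begin{proof}
Take either family of cycles in Proposition \ref{prop:cycle}. Keep the pairs $(y,X)$ for which $n<N$ and the stated income bound is positive. Give each move of the cycle the weight $\frac{\delta}{3N}\,dy\,P(dX)$. The resulting measure has equal source and target marginals.

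Almost every type equals $y_l$ for at most $1/\delta$ pairs $(y,l)$, and $dy\le\nu(dy)$. So the integral of any $F\ge0$ against the source marginal is at most
\begin{align*}
&\frac{\delta}{3N}\Big(\E F(X)+\frac2\delta\int\E\big[F(X+y)\one\{n<N\}\big]\nu(dy)\Big)\\
&\qquad=\frac{\delta}{3N}\Big(\E F(X)+\frac2\delta\,\E\big[n\one\{n\le N\}F(X)\big]\Big)\le\E F(X).
\end{align*}
Now apply Lemma \ref{lem:flow}, and use $dy\ge\nu(dy)/H$.
\end{proof}

The next lemma is where the block size enters. It uses no incentive condition.

\begin{lemma}[Congestion]\label{lem:cong}
Let Assumption \ref{as:P} hold. Let $u$ be any $[0,1]$-valued function satisfying \eqref{eq:cap}, and define $D$ by \eqref{eq:D}. If $\eta>0$ and $\av{\one\{u\ge\eta\}}_N\ge m'>0$, then
\[
\av{\one\{D>\eta/N\}}_N\ge\frac{m'B_k(m')}{k(H+2)}-\varepsilon_N.
\]
\end{lemma}

\begin{proof}
Step 1. Define
\[
\chi(y|X):=\one\{n<N,\ u(y|X)\ge\eta(1-n/N)\},
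\]
and let $Z(X)=\sum_{y\in X}\chi(y|X-y)$ and $\Lambda(X)=\int\chi(y|X)\nu(dy)$. Then $Z\le k$ by \eqref{eq:cap}, and $0\le\Lambda\le H$. By the Mecke equation, $\lambda:=\E\Lambda=\E Z\ge m'$.

Say that $y$ \emph{evicts} $i\in X$ if $\chi(i|X-i)=1$ and $\chi(i|X-i+y)=0$. Let $V(y|X)\le k$ count the evicted users, and set $\beta=\av V$. One more user lowers the threshold in $\chi$ by $\eta/N$. So an eviction requires either $n=N$, or $n<N$ and $D>\eta/N$. Hence
\begin{equation}\label{eq:beta}
\beta\le k\big(\av{\one\{D>\eta/N\}}_N+\varepsilon_N\big).
\end{equation}

Step 2. Let $f:\{0,\dots,k+1\}\to[0,1]$ be nondecreasing. If $V(y|X)=0$, then $Z(X+y)\ge Z(X)+\chi(y|X)$. The Mecke equation therefore gives
\[
\E[Zf(Z)]=\av{\chi(y|X)f(Z(X+y))}\ge\E[\Lambda f(Z+1)]-\beta.
\]
For the same reason, $\av{(\nabla f(Z+1))^-}\le\beta$. Moreover,
\[
\av{(\nabla\Lambda)^-}\le\iint\PP\big(\chi(i|X)=1,\ \chi(i|X+y)=0\big)\,\nu(di)\nu(dy)=\beta.
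\]
So \eqref{eq:cov} yields $\operatorname{Cov}(\Lambda,f(Z+1))\ge-(H+1)\beta$, and
\begin{equation}\label{eq:stein}
\E[\lambda f(Z+1)-Zf(Z)]\le(H+2)\beta.
\end{equation}

Step 3. The left side of \eqref{eq:stein} is the Stein--Chen expression for the Poisson law \cite{BHJ}. Take $f(0)=0$ and $f(j+1)=B_k(\lambda)/B_j(\lambda)$ for $0\le j\le k$. This function is nondecreasing and at most $1$. We have $B_0=1$ and $\lambda/B_j(\lambda)=\lambda+j/B_{j-1}(\lambda)$, so
\[
\lambda f(j+1)-jf(j)=\lambda B_k(\lambda),\qquad 0\le j\le k.
\]
Since $Z\le k$, we obtain $(H+2)\beta\ge\lambda B_k(\lambda)\ge m'B_k(m')$. Combine this with \eqref{eq:beta}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rent}]
Since $m\le\min(k,H)$, each of $k$, $H$ and $1/m$ is at most $Q$. Set
\[
\tau=\frac{m}{2k+2},\qquad \eta=\frac{\tau}{4H},\qquad b=\frac{mB_k(m)}{4k(H+2)},\qquad \Delta_0=\frac{b\eta}{N},
\]
where $N\ge2$ is chosen so that $\varepsilon_N\le\Delta_0/3$. We have $\PP(n\ge N)\le2^{-N}$ for $N\ge6H$, and $B_k(m)\ge(m/(ek))^k$. So $N$ can be chosen from $k,H,m$ alone, with $N\le Q^{O(1)}$. Note that $\Delta_0\le H\eta^2$, because $b/N\le m/(24k)\le\tau/4$.

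\smallskip
Step 1. For a step size $\delta$ to be chosen, let
\[
\Delta:=3NHg_1/\delta+H\delta+\varepsilon_N.
\]
Lemma \ref{lem:cyc} gives $\av{(D+u-w)^+}_N\le\Delta-\varepsilon_N$, and \eqref{eq:uw} gives $\av{u-w}_N\ge-\varepsilon_N$. Since $D\ge0$, it follows that
\begin{equation}\label{eq:small}
\av D_N\le\Delta,\qquad \av{(w-u)^+}_N\le\Delta.
\end{equation}

Step 2. We claim that
\begin{equation}\label{eq:claim}
\Delta\le H\eta^2\quad\Longrightarrow\quad\av{\one\{D>\eta/N\}}_N\ge b.
\end{equation}
Fix $z$ and $X$. Along a grid $s,s+\delta,s+2\delta,\dots$ with $s\in[0,\delta)$, the function $w$ is the sum of $\delta x$ over the earlier points. So the sum of $\delta x$ over the points where $w<2\eta$ is at most $2\eta+\delta$. Integrating over $s$, $z$ and $X$ gives $\av{x\one\{w<2\eta\}}\le H(2\eta+\delta)$. Pointwise,
\[
\one\{u\ge\eta\}\ge x-x\one\{w<2\eta\}-(w-u)^+/\eta.
\]
If $\Delta\le H\eta^2$, then \eqref{eq:small} and $H\delta+\varepsilon_N\le\Delta/\eta$ give
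\[
\av{\one\{u\ge\eta\}}_N\ge m-\varepsilon_N-H(2\eta+\delta)-\Delta/\eta\ge m-4H\eta=m-\tau.
\]
Also,
\[
(m-\tau)B_k(m-\tau)\ge\Big(1-\frac1{2k+2}\Big)^{k+1}mB_k(m)\ge\frac{mB_k(m)}2.
\]
Lemma \ref{lem:cong} now gives the lower bound $2b-\varepsilon_N\ge b$, which proves \eqref{eq:claim}.

\smallskip
Step 3. There are two cases.

\smallskip\noindent
Case 1: any mechanism and $c=1$. Take $\delta=1/\lceil3H/\Delta_0\rceil$. If $\Delta<\Delta_0$, then \eqref{eq:claim} gives $\av D_N\ge\Delta_0$, contrary to \eqref{eq:small}. So $\Delta\ge\Delta_0$, and
\[
g_1\ge\frac{\delta\Delta_0}{9NH}\ge Q^{-O(1)}B_k(m)^2.
\]

\noindent
Case 2: $c=2$, or a UIC mechanism and $c=1$. Lemma \ref{lem:cyc} and \eqref{eq:uw} give $\av{(D-\delta)^+}_N\le3NHg_c/\delta$. Take $\delta=1/\lceil3N/\eta^2\rceil$. Then $H\delta$ and $\varepsilon_N$ are each at most $H\eta^2/3$. If $\Delta>H\eta^2$, it follows that $g_c\ge g_1\ge\delta\eta^2/(9N)\ge Q^{-O(1)}$. Otherwise \eqref{eq:claim} applies. Since $\delta\le\eta/(2N)$,
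\[
g_c\ge\frac{\delta}{3NH}\cdot\frac{b\eta}{2N}\ge Q^{-O(1)}B_k(m).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:takeover}]
We may assume $m\le\min(k,H)$, since otherwise no history is live at level $m$. Case 1 above uses $g_1$ only through the one-signer strategy of Lemma \ref{lem:cyc}. Apply it with $m/2$ in place of $m$. That strategy then earns at least some $g=g(k,H,m)>0$ in every mechanism with throughput at least $m/2$. Its realized income is bounded, and its construction is measurable in the history.

Let the miner use it in such blocks, and act honestly in the others. Throughput never exceeds $k$. So on a live history, such blocks have lower density at least $m/(2k)$ among those he leads. Set $d_*=mg/(4k)$ and apply Theorem \ref{thm:long}.
\end{proof}

For the upper bounds, work in the setting of Theorem \ref{thm:sharp} with $k$ large. Choose $r$ with $\nu\{v\ge r\}=\rho k+1$, and call a user \emph{eligible} if $v\ge r$. Let $\Pi$ be the number of eligible users, and set $\varepsilon=2\PP(\Pi\ge k-1)$. By Stirling's formula and the geometric decay of the Poisson tail,
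\begin{equation}\label{eq:rates}
B_k(\rho k),\quad \varepsilon,\quad \E(\Pi-k)^+\quad\text{are all equal to } e^{-kI(\rho)+O(\log k)}.
\end{equation}
Hence $\E\min(\Pi,k)\ge\rho k$, and $r\ge(k-\rho k-1)/H\ge\varepsilon$.

\begin{lemma}[Two mechanisms]\label{lem:upper}
The following mechanisms exist, each with throughput $\E\min(\Pi,k)$:
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item a UIC mechanism with $g_c\le\E(\Pi-k)^+$ for all $c$;
\item a mechanism with $g_1\le(H+k+1)\varepsilon^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Post the price $r$. Confirm the eligible users, keeping the $k$ smallest labels if there are too many. This is UIC. No block gives a user more than $(v-r)^+$, and all but $(\Pi-k)^+$ users already receive that much. So the side income of any strategy is at most $(\Pi-k)^+$.

\smallskip
(ii) A valid block $S$ has at most $k$ bids, all in $[r,1]$, and all are confirmed. Eligible users bid their values and the others abstain. The honest miner includes the highest bids. Let $q(S)=\min S$ if $|S|=k$, and $q(S)=r$ otherwise. A bid $a\in S$ pays $q(S)-\psi(a)$, where $\psi$ is the following rebate.

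Let $q^*$ be the Vickrey price, that is, the larger of $r$ and the $k$-th highest competing bid. Set $\psi(a)=\E[q-q^*\mid a\text{ is included}]$ under honest play. For an included bid, $q-q^*$ lies in $[0,1]$, and it vanishes unless at least $k-1$ others are eligible. A bid is included with probability at least $\PP(\Pi<k)\ge1/2$. Thus $0\le\psi\le\varepsilon\le r$, and each payment lies between $0$ and the bid. Every bid has the same expected allocation and payment as in the Vickrey auction with reserve $r$. So \eqref{eq:IC} holds in expectation.

Define
\[
\Psi(S)=\sum_{a\in S}(\varepsilon-\psi(a))\in[0,k\varepsilon],\qquad \mu(S)=q(S)-r+\Psi(S).
\]
Let $S$ be the honest block and $S'$ the miner's block. Let the signer have value $v$; if there is no signer, take an excluded dummy of value $0$. Let $O\subset S$ and $O'\subset S'$ be the bids of the real users other than the signer. Let $T'$ be $\mu(S')$ plus the signer's utility in $S'$, minus the fees of the fakes. Let $T$ be the same quantity for $S$. Then
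\[
T'-T=\text{side income}+\mu(S')-\mu(S).
\]

If $S'$ has $j$ fakes, then
\[
T'=\Psi(O')+q(S')-r+j\big(\varepsilon-q(S')\big)+\big(v+\varepsilon-q(S')\big)\one\{\text{signer in }S'\}.
\]
Recall that $\varepsilon\le r\le q(S')$. If the signer is included, $T'\le\Psi(O')+v+\varepsilon-r$. If she is not and $j\ge1$, then $T'\le\Psi(O')$. In the remaining case $S'=O'$, so $q(S')\le q(S)$. In all cases,
\[
T'\le\Psi(O')+\max(v+\varepsilon,q(S))-r.
\]
If the signer is in $S$, then $v\ge q(S)$ and $T=\Psi(O)+v+\varepsilon-r$. Otherwise $v\le q(S)$ and $T=\Psi(O)+q(S)-r$. Therefore
\[
T'-T\le\Psi(O')-\Psi(O)+(v+\varepsilon-q(S))^+\one\{\text{signer not in }S\}\le(k+1)\varepsilon.
\]
When $\Pi\le k$ we have $O'\subset O$, and an excluded signer has $v<r$. Then $T'-T\le\varepsilon$, and it can be positive only if some user has a value in $(r-\varepsilon,r)$. That has probability at most $H\varepsilon$. Since $\PP(\Pi>k)\le\varepsilon$, we get $\E(T'-T)\le(H+k+1)\varepsilon^2$.

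This bounds the expected gain of every one-signer strategy when the miner is paid $\mu$. For an undetectable strategy $\E\mu(S')=\E\mu(S)$, so it also bounds $g_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Combine Theorem \ref{thm:rent} for $m=\rho k$ with Lemma \ref{lem:upper} and \eqref{eq:rates}.
\end{proof}

Our results do not conflict with \cite{CS,TY}, which assume the $\gamma$-penalty. That penalty stands for the risk that an overbid is confirmed in a later block. One can instead let $x$ and $p$ be the expected discounted confirmation and payment over the whole life of a bid. An overbid is then charged its actual future cost. Condition \eqref{eq:cap} may fail, but $\sum x$ is still bounded by the discounted capacity. The following one-round statement shows that a rent remains.

\begin{proposition}\label{prop:pending}
Let Assumption \ref{as:P} hold. Let $x\in[0,1]$ and $0\le p\le vx$ be any functions such that $\sum_{y\in X}x(y|X-y)\le K$ for every $X$, and $\av u\ge\sigma>0$. Then the miner can make moves with at most two signers and no censorship, preserve the law of the mempool, and earn in expectation at least a positive amount depending only on $K,H,\sigma$.
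\end{proposition}

\begin{proof}
Let $\eta=\sigma/(4H)$, so that $\av{\one\{u\ge2\eta\}}\ge\sigma/2$. The function $(u-\eta)^+$ is positive for at most $k'=\lceil K/\eta\rceil$ users in any mempool, and its quantity \eqref{eq:D} is at most $D$. Apply Lemma \ref{lem:cong} to it, with block size $k'$, with $m'=\sigma/4$, and with $N$ large in terms of $K,H,\sigma$. This bounds $\av{\one\{D>\eta/N\}}_N$ below by a positive constant. Now take $\delta=1/\lceil2N/\eta\rceil$ and use the two-signer strategy of Lemma \ref{lem:cyc}. Its analysis used neither \eqref{eq:cap} nor \eqref{eq:IC}.
\end{proof}

\section{Undetectable side contracts with demand shocks}\label{sc5}

The rent in Theorem \ref{thm:sharp} is small because Poisson demand is predictable, so that a well-chosen price almost never causes congestion. We now let the number of users fluctuate on the scale of the block.

\begin{assump}\label{as:S}
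\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item Values have a fixed, positive and continuously differentiable density $f$ on $[0,1]$, with distribution function $F$.
\item For a constant $A\ge1$, we have $\E n\le Ak$ and $\PP(n=j)\le A/k$ for all $j$. For all $0<a<b$,
\[
\liminf_{k\to\infty}\ \min_{ak\le j\le bk}k\,\PP(n=j)>0.
\]
\end{enumerate}
\end{assump}

For example, (ii) holds when $n$ is geometric with mean proportional to $k$. This is Poisson demand whose rate is multiplied by an exponential shock. In the model of Section \ref{sc2} the shock is transient, since each round draws a fresh mempool.

\begin{theorem}\label{thm:shock}
Let Assumption \ref{as:S} hold and fix $\rho>0$. There is $\kappa>0$ such that, for all large $k$, every mechanism with throughput at least $\rho k$ has
\[
g_c\ge\kappa\,c^3/k^2,\qquad 2\le c\le k.
\]
The bound is achieved without censorship.
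\end{theorem}

If this applies in every round, with $c$ proportional to $k$ and $G=O(k)$, the miner can finance a deposit of order $k$. The exponent in \eqref{eq:take} is then bounded away from zero, however large the blocks are.

\begin{proof}
All constants below are independent of $k$, $c$ and the mechanism.

\smallskip
Step 1: the users keep a surplus of order $k$. Let $\bar x(v)$ and $\bar u(v)$ be a user's confirmation probability and utility, averaged over her label and the other users. By \eqref{eq:IC}, $\bar u$ is convex with subgradient $\bar x$, so $\bar u(v)\ge\int_0^v\bar x$. Let $\theta=\int\bar xf\ge\rho k/\E n$. Since $1-F$ is uniform under $f$ and $0\le\bar x\le1$, we have $\int\bar x(1-F)f\ge\theta^2/2$. So the expected total utility is
\[
\E n\int\bar uf\ge\E n\int\bar x(1-F)\ge\frac{\theta^2\,\E n}{2\|f\|_\infty}\ge\sigma k,\qquad \sigma:=\frac{\rho^2}{2A\|f\|_\infty}.
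\]
Let $U_j$ be the expected utility of a given user among $j$. Then $jU_j\le\min(j,k)$, and in particular $\sigma\le1$. Set $a=\sigma/4$ and $b=4A/\sigma$. The events $n<ak$ and $n>bk$ each contribute at most $\sigma k/4$ to the total. Hence
\begin{equation}\label{eq:mid}
\sum_{ak\le j\le bk}U_j\ge\sigma'k,\qquad \sigma':=\frac{\sigma}{2Ab}.
\end{equation}

Step 2: a move and its reverse. Write each value as $W(t)$ with $t$ standard exponential, where $W(t)=F^{-1}(1-e^{-t})$. Set $W(t)=0$ for $t<0$. There is a constant $K$ such that $W$ is $K$-Lipschitz and $W(t)+Kt^2/2$ is convex on $\mathbb R$. Indeed, $W'$ and $W''$ are bounded on $(0,\infty)$, and the kink at $0$ is convex.

Let $s=\min(\lfloor c/2\rfloor,\lfloor ak/2\rfloor)$ and $\delta\in(0,1]$. Draw $j\ge2s$ i.i.d.\ users. Call the first $s$ the \emph{movers} and the next $s$ the \emph{payers}. In the down move both groups sign. The payers keep their types. Each mover replaces $t$ by $t-\delta$, and abstains if $t<\delta$. The number $J$ who abstain is binomial, with $s\delta/2\le\E J\le s\delta$. By memorylessness, given who abstains, the new mempool consists of $j-J$ i.i.d.\ types.

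The up move is the reverse transition. Only the remaining movers sign, and fakes replace those who abstained.

Consider a mover whose value and confirmation probability are $v,x$ before the down move and $v',x'$ after it. Put $v'=x'=0$ if she abstains. Her fees cancel over the two moves, and she contributes $-(v-v')(x-x')$ to the total income. For a given user among $j$, define
\[
\alpha_j:=\E\big[(W(t+\delta)-W(t))\,x\big]\in[0,K\delta].
\]
Convexity gives $W(t)-W(t-\delta)\le W(t+\delta)-W(t)+K\delta^2$. So the movers contribute at least $\E[(s-J)\alpha_{j-J}]-s\alpha_j-sK\delta^2$ in expectation. The payers contribute $s\,\E[U_{j-J}-U_j]$. With $\phi_j=U_j+\alpha_j$, the expected income of the pair of moves is at least
\begin{equation}\label{eq:pair}
s\,\E[\phi_{j-J}-\phi_j]-2Ks\delta^2.
\end{equation}

Step 3: summing over $j$. Let $T=4b/\sigma'\ge b$, and suppose $\delta\le\sigma'/(4bK)$. Define weights $\omega_j$ as follows. They vanish up to $\lceil ak\rceil$, rise with slope $1$ until $\lfloor bk\rfloor+s$, stay constant until $\lfloor Tk\rfloor+s$, and then fall with slope $-1$ to zero. Thus $\omega_j\le bk$, and $\omega$ is supported in $[ak,T'k]$ with $T'=T+b+1$. The law of $J$ does not depend on $j$, so
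\[
\sum_j\omega_j\,\E[\phi_{j-J}-\phi_j]=\sum_j\phi_j\,\E[\omega_{j+J}-\omega_j].
\]
The last expectation equals $\E J$ for $ak\le j\le bk$, and is nonnegative for all $j\le Tk$. Its negative parts sum to at most $bk\,\E J$. For $j>Tk$ we have $\phi_j\le1/T+K\delta\le\sigma'/(2b)$. By \eqref{eq:mid}, the sum is therefore at least $\sigma'k\,\E J/2\ge\sigma'ks\delta/4$.

By \eqref{eq:pair}, the weighted income is at least
\[
\tfrac14\sigma'ks^2\delta-2KbT'k^2s\delta^2.
\]
Take $\delta=\zeta s/k$ for a small enough constant $\zeta>0$. The weighted income is then at least $\zeta\sigma's^3/8$.

\smallskip
Step 4: fitting under the demand law. Let $P_j$ be the law of $j$ i.i.d.\ users. The weighted measure on down and up moves has both marginals equal to $\sum_j(\omega_j+\E\,\omega_{j+J})P_j$. The coefficients are at most $2bk$, and they vanish outside $[ak/2,T'k]$. By Assumption \ref{as:S}(ii), multiplying by a constant times $k^{-2}$ makes this marginal at most the law of the mempool. Lemma \ref{lem:flow} gives an expected side income of order at least $s^3/k^2$. For large $k$, $s$ is at least a constant multiple of $c$.
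\end{proof}

\section{Conclusions}\label{sc6}

The long horizon of a PoS miner lets the protocol audit him, and it lets his gains compound. In the model studied here, audits do not remove the gain from collusion. Under Poisson demand, every mechanism with positive throughput admits a profitable side contract that leaves the law of the ledger unchanged. On live and fair histories, that contract finances a takeover. The designer can make the rent exponentially small when demand is predictable and the load is below one, but not under transient shocks of the order of the block size.

Several directions remain open. We assumed that the miner observes the users' types and that the other users do not anticipate his contracts; bargaining under private information may reduce the rent. We also assumed that future demand depends on the current mempool only through the history. If later blocks carried independent information on individual values, they could be used to score the miner, as in \cite{CM}. Proposition \ref{prop:pending} treats lingering bids for one round only, and we have not proved a takeover theorem for patient users. Finally, we have not addressed whether the bound of Theorem \ref{thm:shock} is tight when $c=o(k)$.

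\end{document}
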